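# A Short Convergence Proof for Splitting Alternating Algorithms with Concatenated Orthogonal Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single short proof is given for the convergence theorems of Zhao and Sun on the two-block and multi-block splitting alternating algorithms (TSAA and MSAA). It rests on one observation: a certain entrywise neighborhood of the sparse solution is preserved by both hard thresholding and least-squares projection. For a concatenation of $p\ge 2$ orthogonal matrices with mutual coherence $\mu$, this shows that the iterates converge to a $K$-sparse solution whenever $2(p+1)K\mu<1$. Both original theorems follow with their stated constants. The new condition does not involve the dimension, whereas the original conditions turn out to admit no $K\ge1$. The proof uses no external result.

## 1. Introduction

Sparse recovery asks for a solution of an underdetermined linear system with as few nonzero entries as possible:

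$$\min\{\|x\|_0:\ y=Ax\}. \tag{1.1}$$

We study this problem when

$$A=[\Phi_1,\dots,\Phi_p],\qquad p\ge2, \tag{1.2}$$

and each $\Phi_i\in\mathbb R^{m\times m}$ is orthogonal. Write $\mu$ for the mutual coherence of $A$ and $K$ for the sparsity level. Three lines of earlier work are relevant.

(i) *Unions of orthonormal bases.* Uniqueness of sparse solutions for (1.2), and their recovery by $\ell_1$-minimization, were established for $K$ of order $1/\mu$ by Donoho and Huo [2], Elad and Bruckstein [3], and Gribonval and Nielsen [4].

(ii) *Entrywise analysis of thresholding.* Maleki [6] proved that iterative hard thresholding converges when $K\mu<1/3.1$, by keeping separate bounds on the selected entries and the missed ones. Wang et al. [8] obtained linear convergence for a family of thresholding iterations by pairing the $\ell_1$- and $\ell_\infty$-norms. Huang et al. [5] derived coherence-based $\ell_\infty$ bounds for a method combining thresholding with least squares. Our two lemmas are elementary estimates of this kind, and the entrywise viewpoint is taken from these works.

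(iii) *Alternating methods.* Thresholding in one basis at a time appears in block coordinate relaxation [7] and morphological component analysis [1]. The algorithms TSAA and MSAA of Zhao and Sun [9] follow such a sweep with two rounds of thresholding and projection. The main results of [9], Theorems 3.6 and 5.3, assert their global convergence. These theorems are proved separately, by passing Euclidean error bounds through every step. The proofs use seven lemmas, among them a quoted golden-ratio inequality for hard thresholding and a quoted uniqueness theorem. We know of no other analysis of these algorithms.

In the Euclidean analysis, each step multiplies the error bound by a new factor, and the factors from the projections depend on $m$. We instead exhibit one set that contains the output of the sweep and that none of the later steps can leave. No factors accumulate, all $p\ge2$ are treated at once, and uniqueness follows from convergence. The resulting theorem has a weaker hypothesis and smaller constants than either theorem of [9]. The weaker hypothesis matters, because the conditions in [9] force $K=0$ (Remark 3.6). Our proofs make no use of that fact.

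Section 2 recalls the algorithms. Section 3 proves the convergence theorem and then checks that it contains both theorems of [9].

## 2. Splitting alternating algorithms

### 2.1. Notation

The $l$th entry of a vector $z$ is written $z(l)$. Subscripts denote blocks, so $z=(z_1,\dots,z_p)\in\mathbb R^{pm}$ with $z_i\in\mathbb R^m$, and $\|z\|_{(p,\infty)}=\max_i\|z_i\|_2$. We put $\operatorname{supp}(z)=\{l:z(l)\ne0\}$ and $\|z\|_0=|\operatorname{supp}(z)|$, and call $z$ *$K$-sparse* if $\|z\|_0\le K$.

The set $\mathcal L_t(z)$ consists of the indices of the $t$ entries of $z$ of largest magnitude, with ties broken by any rule. The vector $\mathcal H_t(z)$ equals $z$ on $\mathcal L_t(z)$ and is zero elsewhere. For an index set $\Lambda$, we let $P(\Lambda)$ be any minimizer of $\|y-Az\|_2$ subject to $\operatorname{supp}(z)\subseteq\Lambda$.

Since $A$ has unit columns, $\mu$ is the largest absolute entry of $A^TA-I$. Hence

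$$\|(A^TA-I)h\|_\infty\le\mu\|h\|_1\qquad\text{for all }h\in\mathbb R^{pm}. \tag{2.1}$$

### 2.2. Algorithm description

The following scheme from [9] is TSAA when $p=2$ and MSAA when $p>2$. Its inputs are $y$, the matrix (1.2), and integers $K\le m$ and $\tau$ with $K\le\tau\le2K$.

- **S1.** Choose $x^{(0)}\in\mathbb R^{pm}$ and $y_2^{(0)},\dots,y_p^{(0)}\in\mathbb R^m$ arbitrarily. Perform S2–S4 for $k=0,1,2,\dots$

- **S2.** For $i=1,\dots,p$ in turn, compute
$$w_i^{(k)}=\Phi_i^T\Big(y-\sum_{j<i}\Phi_j\widetilde x_j^{(k)}-\sum_{j>i}y_j^{(k)}\Big),\qquad \widetilde x_i^{(k)}=\mathcal H_K(w_i^{(k)}).$$

- **S3.** With $\widetilde x^{(k)}=(\widetilde x_1^{(k)},\dots,\widetilde x_p^{(k)})$, compute
$$\Lambda^{(k)}=\mathcal L_\tau(\widetilde x^{(k)})\cup\mathcal L_{2K-\tau}\big(A^T(y-Ax^{(k)})\big),\qquad \widehat x^{(k)}=P(\Lambda^{(k)}).$$

- **S4.** Compute $x^{(k+1)}=P(\mathcal L_K(\widehat x^{(k)}))$, and put $y_i^{(k+1)}=\Phi_ix_i^{(k+1)}$ for $i=2,\dots,p$.

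Whatever the initial vectors are, S4 ensures that for $k\ge1$ the iterate $x^{(k)}$ is $K$-sparse and $y_i^{(k)}=\Phi_ix_i^{(k)}$.

## 3. Analysis of TSAA and MSAA

For a vector $x$ and a number $\varepsilon\ge0$, let $B_\varepsilon(x)$ be the set of vectors $z$ of the same length such that

$$|z(l)-x(l)|\le\begin{cases}\varepsilon&\text{if }z(l)\ne0,\\ 2\varepsilon&\text{if }z(l)=0\end{cases}\qquad\text{for every }l.$$

This set contains every $z$ with $\|z-x\|_\infty\le\varepsilon$, and membership can be checked block by block. Summing over the entries shows that each $z\in B_\varepsilon(x)$ satisfies

$$\|z-x\|_1\le(\|z\|_0+2\|x\|_0)\,\varepsilon,\qquad \|z-x\|_2^2\le(\|z\|_0+4\|x\|_0)\,\varepsilon^2. \tag{3.1}$$

We first show that the set is preserved by thresholding and by projection.

**Lemma 3.1.** *Let $x$ be $K$-sparse and $t\ge K$. If $z\in B_\varepsilon(x)$, then $\mathcal H_t(z)\in B_\varepsilon(x)$.*

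*Proof.* Only a discarded index $l$ with $z(l)\ne0$ and $x(l)\ne0$ needs checking. The $t\ge K$ retained indices cannot all lie in $\operatorname{supp}(x)\setminus\{l\}$, so some retained index $r$ has $x(r)=0$. Then $0<|z(l)|\le|z(r)|\le\varepsilon$, and therefore $|x(l)|\le|z(l)|+\varepsilon\le2\varepsilon$. $\square$

**Lemma 3.2.** *Let $y=Ax^*$, where $x^*$ is $K$-sparse and $6K\mu\le1$. If $|\Lambda|\le2K$ and $\Lambda$ contains the support of some $z\in B_\varepsilon(x^*)$, then $P(\Lambda)\in B_\varepsilon(x^*)$.*

*Proof.* The vector $h=P(\Lambda)-x^*$ is $3K$-sparse. For $l\notin\Lambda$ we have $z(l)=0$, so $|h(l)|=|x^*(l)|\le2\varepsilon$. For $l\in\Lambda$ the normal equations give $(A^TAh)(l)=0$, so by (2.1),

$$|h(l)|\le\mu\|h\|_1\le3K\mu\|h\|_\infty\le\tfrac12\|h\|_\infty.$$

These two bounds force $\|h\|_\infty\le2\varepsilon$. The second then gives $|h(l)|\le\varepsilon$ on $\Lambda$, which contains the support of $P(\Lambda)$. $\square$

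We can now prove the main result.

**Theorem 3.3.** *Let $A$ be as in (1.2), let $x^*$ be a $K$-sparse solution of $y=Ax$, and suppose that*

$$2(p+1)K\mu<1. \tag{3.2}$$

*Run S1–S4 from any initial vectors, and put $e^{(k)}=(x_2^{(k)}-x_2^*,\dots,x_p^{(k)}-x_p^*)$. Then for all $k\ge1$,*

$$\|x^{(k+1)}-x^*\|_1\le6K\mu\,\|e^{(k)}\|_1,\qquad \|x^{(k+1)}-x^*\|_2\le2\sqrt{10}\,K\mu\,\|e^{(k)}\|_2. \tag{3.3}$$

*Moreover, $x^{(k)}\to x^*$, and $x^*$ is the unique solution of (1.1).*

*Proof.* Note that (3.2) gives $6K\mu<1$. Fix $k\ge1$ and set $\varepsilon=2\mu\|e^{(k)}\|_1$.

We show by induction on $i$ that $\widetilde x_i^{(k)}\in B_\varepsilon(x_i^*)$. Suppose this holds for all blocks before the $i$th, which is no assumption when $i=1$. Let

$$h=\big(\widetilde x_1^{(k)}-x_1^*,\dots,\widetilde x_{i-1}^{(k)}-x_{i-1}^*,\ 0,\ x_{i+1}^{(k)}-x_{i+1}^*,\dots,x_p^{(k)}-x_p^*\big).$$

By (3.1), the first $i-1$ blocks together contribute at most $((i-1)K+2K)\varepsilon\le(p+1)K\varepsilon$ to $\|h\|_1$. The others contribute at most $\|e^{(k)}\|_1$. Substituting $y=Ax^*$ into S2 gives $x_i^*-w_i^{(k)}=\Phi_i^TAh$, which is the $i$th block of $(A^TA-I)h$ because $h_i=0$. By (2.1) and (3.2),

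$$\|w_i^{(k)}-x_i^*\|_\infty\le(p+1)K\mu\,\varepsilon+\mu\|e^{(k)}\|_1\le\frac\varepsilon2+\frac\varepsilon2=\varepsilon.$$

Lemma 3.1 now gives $\widetilde x_i^{(k)}\in B_\varepsilon(x_i^*)$, completing the induction.

Thus $\widetilde x^{(k)}\in B_\varepsilon(x^*)$. Applying Lemmas 3.1 and 3.2 alternately, we find that

$$\mathcal H_\tau(\widetilde x^{(k)}),\qquad \widehat x^{(k)},\qquad \mathcal H_K(\widehat x^{(k)}),\qquad x^{(k+1)}$$

all lie in $B_\varepsilon(x^*)$. As $x^{(k+1)}$ is $K$-sparse, (3.1) yields

$$\|x^{(k+1)}-x^*\|_1\le3K\varepsilon,\qquad\|x^{(k+1)}-x^*\|_2\le\sqrt{5K}\,\varepsilon.$$

Since $e^{(k)}$ is $2K$-sparse, $\|e^{(k)}\|_1\le\sqrt{2K}\|e^{(k)}\|_2$, and (3.3) follows.

Finally, $\|e^{(k)}\|_1\le\|x^{(k)}-x^*\|_1$ and $6K\mu<1$, so $x^{(k)}\to x^*$. The algorithm does not refer to $x^*$, so the same sequence converges to every $K$-sparse solution. Hence there is only one such solution, and it is the unique sparsest one. $\square$

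The two theorems of [9] now follow by comparing constants. From here on we write

$$\delta=K\mu,\qquad\omega=\frac{\sqrt5+1}{2},\qquad\text{so that }\ \omega^3=2+\sqrt5.$$

In both corollaries, $x^*$ is a $K$-sparse solution of $y=Ax$ and the initial vectors are arbitrary.

**Corollary 3.4** (Theorem 3.6 of [9]). *Let $p=2$ and $c=\sqrt2/(3\omega^3)$, and suppose that*

$$K<\frac1{2\mu}\min\Big\{c,\ \frac{c(1-c)^2}{m^2\mu^2}\Big\}. \tag{3.4}$$

*Then the TSAA iterates satisfy $\|x^{(k+1)}-x^*\|_2\le\rho\,\|x_2^{(k)}-x_2^*\|_2$ for all $k\ge1$, where*

$$\rho=\frac{3\omega^3\delta}{2}\sqrt{\Big[1+\Big(\frac{m\mu}{1-\delta}\Big)^2\Big]\Big[1+\Big(\frac{m\mu}{1-2\delta}\Big)^2\Big]\Big[1+\Big(\frac{3\omega\delta}{2}\Big)^2\Big]}<1.$$

*They converge to $x^*$, which is the unique sparsest solution.*

*Proof.* We have $\delta<c/2<1/6$, so Theorem 3.3 applies. Since $2\sqrt{10}<6.33<3\omega^3/2$, we have $2\sqrt{10}\,\delta\le\rho$, and (3.3) gives the error bound.

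To check that $\rho<1$, put $t=m\mu/(1-c)$. Condition (3.4) says that $\delta$ and $\delta t^2$ are both less than $c/2$. The first two brackets in $\rho$ are each at most $1+t^2$, and the third is at most $2$. Hence $\rho\le\delta(1+t^2)/c<1$. $\square$

**Corollary 3.5** (Theorem 5.3 of [9]). *Let $p\ge2$ and*

$$\tau_1=\frac{2}{\omega(1+2\omega^2(3p-2)\sqrt p)},\qquad \tau_2=\frac{2(2-\omega\tau_1)(1-3\tau_1)^2}{\omega^3(3p-2)p^{5/2}},$$

*and suppose that*

$$K<\frac1\mu\min\Big\{\tau_1,\ \frac{\tau_2}{m^2\mu^2}\Big\}. \tag{3.5}$$

*Then the iterates satisfy $\|x^{(k+1)}-x^*\|_2\le\eta\,\|x^{(k)}-x^*\|_{(p,\infty)}$ for all $k\ge1$, where*

$$\eta=\frac{\omega^3(3p-2)\sqrt p\,\delta}{2-\omega\delta}\sqrt{\Big[1+\Big(\frac{pm\mu}{2(1-3\delta)}\Big)^2\Big]\Big[1+\Big(\frac{pm\mu}{2(1-\delta)}\Big)^2\Big]}<1.$$

*They converge to $x^*$, which is the unique sparsest solution.*

*Proof.* Put $C=\omega^3(3p-2)\sqrt p$. Then $C>8p\sqrt p$ and $\tau_1=2/(\omega+2C)$. Thus $\delta<\tau_1<1/(8p)$, so Theorem 3.3 applies. The error bound follows from (3.3), because

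$$\|e^{(k)}\|_2\le\sqrt p\,\|x^{(k)}-x^*\|_{(p,\infty)}\qquad\text{and}\qquad 2\sqrt{10}\sqrt p\,\delta\le C\delta/2\le\eta.$$

To check that $\eta<1$, note that $2-\omega\tau_1=2C\tau_1$, and so $\tau_2=4\tau_1(1-3\tau_1)^2/p^2$. With $t=pm\mu/(2(1-3\tau_1))$, condition (3.5) therefore says that $\delta$ and $\delta t^2$ are both less than $\tau_1$. Each bracket in $\eta$ is at most $1+t^2$, so

$$\eta\le\frac{C\delta(1+t^2)}{2-\omega\tau_1}=\frac{\delta(1+t^2)}{2\tau_1}<1.\qquad\square$$

The proof of Theorem 5.3 in [9] ends with $1-2\tau_1$ and $1-2\delta$ where its statement has $1-3\tau_1$ and $1-3\delta$. The argument above also proves that version, after the same replacement.

**Remark 3.6.** Conditions (3.4) and (3.5) hold only for $K=0$. Each column of $\Phi_1^T\Phi_2$ is a unit vector with $m$ entries of magnitude at most $\mu$, which gives the classical bound $\mu\ge m^{-1/2}$ [2, 3]. Since $c<1$ and $\tau_2\le\tau_1<1$, either condition implies

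$$K<\frac1{m^2\mu^3}\le\frac1{\sqrt m}\le1.$$

Read literally, then, the two theorems of [9] concern only $x^*=0$. Dropping the second term of each minimum does not repair the Euclidean analysis, since for $K\ge1$ both $\rho$ and $\eta$ then exceed $m^2\mu^3\ge\sqrt m$.

In our proofs the second terms serve only to verify the numerical claims $\rho<1$ and $\eta<1$. The error bounds, the convergence and the uniqueness all hold under the first terms alone, that is, under $K\mu<c/2$ and $K\mu<\tau_1$, respectively. Theorem 3.3 further raises the admissible range of $K\mu$ from $c/2\approx0.056$ to $1/6$ for two blocks, and from order $p^{-3/2}$ to order $p^{-1}$ in general.

**Remark 3.7.** Condition (3.2) admits arbitrarily large $K$, and for $p=2$ it is optimal up to a factor of at most six. This is shown by the standard Hadamard analogue of the Dirac comb example in [2]. Let $m=4^r$, let $W$ be the $2r$-fold Kronecker power of $\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix}$, and take $A=[I,W]$. Then $\mu=m^{-1/2}$, so Theorem 3.3 covers every $K<\sqrt m/6$.

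On the other hand, let $v$ be the $r$-fold Kronecker power of $(1,1,0,0)^T$. Then $Wv$ is the $r$-fold Kronecker power of $(1,0,1,0)^T$. Thus $(Wv,0)$ and $(0,v)$ are distinct $\sqrt m$-sparse solutions of the same system, and no algorithm can recover all $K$-sparse vectors when $K=1/\mu$.

## 4. Conclusions

The convergence of TSAA and MSAA reduces to the invariance of one entrywise neighborhood under thresholding and projection. This gives both theorems of Zhao and Sun with their original constants. It also replaces their hypotheses by the dimension-free condition $2(p+1)K\mu<1$, under which the $\ell_1$ error is multiplied by at most $6K\mu$ at every iteration after the first.
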